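\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PC}{\mathcal{P}_{\mathcal{C}}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE\bf A scalar-recursion proof of exponential stability\\ for feedback-linearized nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cerone, Fosson, Pirrera, Re and Regruto that their discrete-time feedback linearization algorithm is globally exponentially stable on strongly convex composite problems. We read the algorithm as a fixed-point iteration with a geometrically decaying error, so that the theorem follows from one scalar inequality. The proof keeps the original assumptions and the whole range of step sizes, and needs no change of coordinates, matrix representation lemma, or weighted norm. The same inequality yields their second theorem, which concerns the proximal Polyak--\L{}ojasiewicz condition. Finally, two examples show that the bound on the rate is tight and that the stable equilibrium need not be a minimizer.
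\end{abstract}

\section{Introduction}\label{sec:IN}
Constrained optimization algorithms can be designed as feedback loops, in which the Lagrange multipliers are inputs that regulate the constraint violation to zero. For smooth problems, this viewpoint is developed in~\cite{cmo,zhang}. The work~\cite{cent} treats nonsmooth composite costs in continuous time with a proportional-integral controller.

Cerone, Fosson, Pirrera, Re and Regruto~\cite{src} introduce a discrete-time algorithm of this kind, based on feedback linearization (FL). Their main result~\cite[Theorem~1]{src} states that, if the smooth part of the cost is strongly convex, the closed loop has a unique equilibrium, which is globally exponentially stable. Their proof, the only one we know, passes to coordinates adapted to the constraint and represents increments of the gradient and of the proximal operator by symmetric matrices. It then tunes a weighted norm in which the resulting block matrices contract. Their second result~\cite[Theorem~2]{src} replaces strong convexity with the proximal Polyak--\L{}ojasiewicz (P\L{}) condition and a compatibility assumption. Its proof invokes a convergence theorem from~\cite{karimi} and input-to-state stability (ISS) of cascades~\cite{jiang}.

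Our contribution is a simpler proof of the main result. The controller only adds a geometrically small error to a map that is already a Euclidean contraction. Hence the distance $a_k$ from the fixed point of that map satisfies $a_{k+1}\le ca_k+br^k$ with $c<r<1$, and the theorem follows. We then obtain the second result from the same recursion, without using the theorems of~\cite{karimi,jiang}.

The ingredients are classical. The cascade structure is observed in~\cite{src}. The error recursion for an inexactly iterated contraction goes back at least to Ostrowski~\cite{ostrowski}, and estimates of this type for proximal gradient methods appear in~\cite{schmidt}. For the ISS viewpoint on perturbed gradient methods, see~\cite{cunis,cui}. The contraction factor of a gradient step is well known (see, e.g.,~\cite{taylor}); to be self-contained, we derive it by the parallelogram argument of~\cite[Theorem~4.1]{berger} and~\cite[Lemma~2.1]{wachsmuth}. In the P\L{} case, we perturb the one-step estimate of~\cite{karimi} and sum step lengths as in~\cite{polyak}.

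\textbf{Outline.}~Sec.~\ref{sec:PS} recalls the problem and the algorithm. Sec.~\ref{sec:PA} proves the main theorem and then its P\L{} counterpart. Sec.~\ref{sec:NR} works out two examples, and Sec.~\ref{sec:CON} draws conclusions.

\textbf{Notation.}~We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, and $\rho(\cdot)$ for the spectral radius. The function $\iota_S$ equals $0$ on the set $S$ and $+\infty$ elsewhere, and $\dist(x,S)\doteq\inf_{z\in S}\norm{x-z}$. The set on which a function $g$ is finite is $\dom g$.

\section{Problem statement and Background}\label{sec:PS}
Given a differentiable $f:\R^n\to\R$, a function $g:\R^n\to\R\cup\{+\infty\}$, $C\in\R^{m\times n}$ and $d\in\R^m$, the problem studied in~\cite{src} is
\begin{equation}\label{eq:problem}
\min_{x\in\cC}\ f(x)+g(x),\qquad \cC\doteq\{x\in\R^n: Cx+d=0\}.
\end{equation}
\begin{assumption}\label{ass:g}
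The function $g$ is convex, proper and lower semicontinuous.
\end{assumption}
\begin{assumption}\label{ass:C}
The rows of $C$ are linearly independent.
\end{assumption}
With $C^\dagger\doteq C^\top(CC^\top)^{-1}$, the orthogonal projection onto $\cC$ is $\PC(w)=w-C^\dagger(Cw+d)$. It is nonexpansive, i.e., $1$-Lipschitz.

\subsection{Proximal operators}
For $\mu>0$, the point $\prox_{\mu g}(a)$ is the unique minimizer of $\mu g+\frac12\norm{\cdot-a}^2$. The map $\prox_{\mu g}$ is also nonexpansive. Indeed, if $p,p'$ are the images of $a,a'$, then $a-p\in\mu\partial g(p)$ and $a'-p'\in\mu\partial g(p')$. Adding the two subgradient inequalities gives $\norm{p-p'}^2\le\ip{a-a'}{p-p'}\le\norm{a-a'}\norm{p-p'}$.

\subsection{Feedback control of the Lagrange multipliers}
Let $G(x)\doteq x-\mu\nabla f(x)$ and $\Pi\doteq\prox_{\mu g}\circ G$. The FL controller of~\cite{src}, with gains $K,L\in\R^{m\times m}$, produces the closed loop
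\begin{equation}\label{eq:loop}
\begin{aligned}
x_{k+1}&=\Pi(x_k)-C^\dagger\big(C\,\Pi(x_k)+d-v_k\big),\\
v_{k+1}&=Kv_k+L(Cx_k+d).
\end{aligned}
\end{equation}
Since $CC^\dagger=I$, the residual $y_k\doteq Cx_k+d$ satisfies $y_{k+1}=v_k$. Therefore
\begin{equation}\label{eq:N}
\begin{bmatrix}y_k\\ v_k\end{bmatrix}=N^k\begin{bmatrix}y_0\\ v_0\end{bmatrix},\qquad N\doteq\begin{bmatrix}0&I\\ L&K\end{bmatrix}.
\end{equation}
In~\cite{src}, the gains are chosen so that $NQN^\top\prec(1-r_e)Q$ for some symmetric $Q\succ0$ and some $r_e\in(0,1)$. Evaluating both sides on a complex eigenvector of $N^\top$ gives $\rho(N)^2<1-r_e$. We only use the consequence $\rho(N)<1$.

\section{Proposed approach}\label{sec:PA}
We write the first line of~\eqref{eq:loop} as an inexact fixed-point iteration:
\begin{equation}\label{eq:T}
x_{k+1}=T(x_k)+C^\dagger v_k,\qquad T\doteq\PC\circ\prox_{\mu g}\circ G.
\end{equation}
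The error term decays geometrically, whatever $f$ and $g$ are. Indeed, for any $r>\rho(N)$ the powers of $N/r$ are bounded, and $y_0=C(x_0-z)$ for any $z\in\cC$. By~\eqref{eq:N}, there is thus a constant $M$, depending only on $C$, $N$ and $r$, such that
\begin{equation}\label{eq:error}
\norm{v_k}+\norm{C^\dagger v_k}\le Mr^k\big(\norm{x_0-z}+\norm{v_0}\big)\qquad\text{for all }k\ge0,\ z\in\cC.
\end{equation}
To accumulate these errors, we use the following fact. If $a_k,b\ge0$ and $0\le c<r$, then
\begin{equation}\label{eq:scalar}
a_{k+1}\le ca_k+br^k\ \text{ for all }k\quad\Longrightarrow\quad a_k\le\Big(a_0+\frac{b}{r-c}\Big)r^k\ \text{ for all }k.
\end{equation}
This holds by induction, because $A\doteq a_0+b/(r-c)$ satisfies $cA+b\le rA$.

\subsection{Convergence analysis: strongly convex case}\label{sec:SC}
\begin{assumption}\label{ass:f}
The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, where $0<m_f\le L_f$.
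\end{assumption}
We set $c\doteq\max\{|1-\mu m_f|,|1-\mu L_f|\}$. Note that $c<1$ for every $\mu\in(0,2/L_f)$.

\begin{lemma}\label{lem:G}
Under Assumption~\ref{ass:f}, the map $G$ is $c$-Lipschitz.
\end{lemma}
\textbf{Proof.}~The map $G$ is the gradient of $\phi\doteq\frac12\norm{\cdot}^2-\mu f$. Let $R(a,p)\doteq\phi(p)-\phi(a)-\ip{G(a)}{p-a}$. The corresponding Taylor remainder of $f$ lies between $\frac{m_f}{2}\norm{p-a}^2$ and $\frac{L_f}{2}\norm{p-a}^2$, so $|R(a,p)|\le\frac c2\norm{p-a}^2$. For $a,b,h\in\R^n$ and $p_\pm\doteq(a+b\pm h)/2$, we have
\begin{align*}
\ip{G(a)-G(b)}{h}&=R(a,p_-)-R(a,p_+)+R(b,p_+)-R(b,p_-)\\
&\le\tfrac c4\big(\norm{a-b+h}^2+\norm{a-b-h}^2\big)=\tfrac c2\big(\norm{a-b}^2+\norm{h}^2\big).
\end{align*}
If $G(a)\ne G(b)$, taking $h$ of length $\norm{a-b}$ in the direction of $G(a)-G(b)$ gives the claim.\eop

The following is~\cite[Theorem~1]{src}, with the rate made explicit.

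\begin{theorem}\label{th:1}
Suppose that Assumptions~\ref{ass:g}--\ref{ass:f} hold, $\rho(N)<1$ and $\mu\in(0,2/L_f)$. Then~\eqref{eq:loop} has exactly one equilibrium, $(x^\star,0)$, and it is globally exponentially stable: for every $r$ with $\max\{c,\rho(N)\}<r<1$, there is $\kappa$ such that all trajectories satisfy
\begin{equation}\label{eq:ges}
\norm{x_k-x^\star}+\norm{v_k}\le\kappa r^k\big(\norm{x_0-x^\star}+\norm{v_0}\big),\qquad k\ge0.
\end{equation}
\end{theorem}
\textbf{Proof.}~Since $\PC$ and $\prox_{\mu g}$ are nonexpansive, $T$ is $c$-Lipschitz by Lemma~\ref{lem:G}. By Banach's theorem it has a fixed point $x^\star$, which lies in $\cC$ because $T$ maps into $\cC$. Hence $(x^\star,0)$ is an equilibrium. Let $s\doteq\norm{x_0-x^\star}+\norm{v_0}$. By~\eqref{eq:T} and~\eqref{eq:error},
\[
\norm{x_{k+1}-x^\star}\le\norm{T(x_k)-T(x^\star)}+\norm{C^\dagger v_k}\le c\,\norm{x_k-x^\star}+Msr^k .
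\]
Applying~\eqref{eq:scalar} and adding $\norm{v_k}\le Msr^k$ gives~\eqref{eq:ges} with $\kappa=1+M+M/(r-c)$. Every trajectory thus converges to $(x^\star,0)$, so there is no other equilibrium.\eop

\begin{remark}
The proof in~\cite{src} shares with ours the subsystem~\eqref{eq:N}, the constant $c$ and Banach's theorem. However, it applies Banach's theorem to the whole closed loop, and so it has to construct a norm in which that loop contracts. This requires a null-space change of coordinates, two imported matrix representation lemmas, uniform bounds on a state-dependent block matrix, and Young's inequality with two tuned parameters. Applying Banach's theorem to $T$ alone removes all of these steps.
\end{remark}

\subsection{Convergence analysis: proximal P\L{} condition}\label{sec:PL}
We now drop the convexity of $f$. Let $\bar g\doteq g+\iota_\cC$ and $\bar F\doteq f+\bar g$.

\begin{definition}[Proximal P\L{} condition~\cite{karimi}]\label{def:PL}
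Suppose that $\bar F$ attains a finite minimum $F^\star$. We say that $\bar F$ satisfies the proximal P\L{} condition with parameters $\mu,\alpha>0$ if, for all $u\in\dom\bar g$,
\begin{equation}\label{eq:PL}
-\frac1\mu\min_{w\in\R^n}\Big\{\ip{\nabla f(u)}{w-u}+\frac1{2\mu}\norm{w-u}^2+\bar g(w)-\bar g(u)\Big\}\ge\alpha\big(\bar F(u)-F^\star\big).
\end{equation}
\end{definition}

The next assumption collects the remaining hypotheses of~\cite[Theorem~2]{src}.

\begin{assumption}\label{ass:PL}
The gradient $\nabla f$ is $L_f$-Lipschitz, $\bar F$ satisfies the proximal P\L{} condition with $\mu=1/L_f$ and $\alpha\in(0,L_f)$, and $\PC\circ\prox_{\mu g}=\prox_{\mu\bar g}$.
\end{assumption}

Under this assumption, $G$ and $T=\prox_{\mu\bar g}\circ G$ are $2$-Lipschitz, and the solution set $X^\star\subseteq\cC$ of~\eqref{eq:problem} is nonempty and closed. We set $q\doteq\sqrt{1-\mu\alpha}\in(0,1)$ and $\gamma\doteq\sqrt2/q$. The role of the distance from the fixed point is now played by
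\[
W(u)\doteq\sqrt{\mu\big(\bar F(u)-F^\star\big)}.
\]

\begin{lemma}\label{lem:W}
Under Assumptions~\ref{ass:g}, \ref{ass:C} and~\ref{ass:PL}, for all $x\in\R^n$ and $u\in\dom\bar g$,
\[
\norm{T(u)-u}\le\sqrt2\,W(u),\qquad W(T(x))\le q\,W(u)+\gamma\norm{x-u}.
\]
\end{lemma}
\textbf{Proof.}~The point $T(x)$ minimizes the $1$-strongly convex function
\[
\psi_x(w)\doteq\mu\big(f(x)+\ip{\nabla f(x)}{w-x}+\bar g(w)-F^\star\big)+\tfrac12\norm{w-x}^2 .
\]
The Taylor remainder of $\mu f$ is at most $\frac12\norm{w-x}^2$ in absolute value, so
\begin{equation}\label{eq:sandwich}
W(w)^2\le\psi_x(w)\le W(w)^2+\norm{w-x}^2,\qquad w\in\dom\bar g.
\end{equation}
In particular, $\psi_u\ge0$ and $\psi_u(u)=W(u)^2$. Strong convexity now gives the first claim:
\[
\tfrac12\norm{T(u)-u}^2\le\psi_u(u)-\psi_u(T(u))\le W(u)^2 .
\]
Multiplied by $\mu^2$, inequality~\eqref{eq:PL} reads $\psi_u(u)-\psi_u(T(u))\ge\mu\alpha W(u)^2$, i.e., $\psi_u(T(u))\le q^2W(u)^2$.

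Let $\delta\doteq\norm{x-u}$. On $\dom\bar g$, the difference $\psi_x-\psi_u$ is affine with slope $G(u)-G(x)$, whose norm is at most $2\delta$. Its value at $u$ is at most $\delta^2$ by~\eqref{eq:sandwich}. Therefore
\begin{align*}
W(T(x))^2\le\psi_x(T(x))\le\psi_x(T(u))&\le\psi_u(T(u))+2\delta\norm{T(u)-u}+\delta^2\\
&\le q^2W(u)^2+2\sqrt2\,\delta\,W(u)+\delta^2\le\big(qW(u)+\gamma\delta\big)^2,
\end{align*}
where the last step uses $q\gamma=\sqrt2$ and $\gamma\ge1$.\eop

The following is~\cite[Theorem~2]{src}, together with convergence to a single minimizer.

\begin{theorem}\label{th:2}
Suppose that Assumptions~\ref{ass:g}, \ref{ass:C} and~\ref{ass:PL} hold and $\rho(N)<1$. Then $X^\star\times\{0\}$ is globally exponentially stable for~\eqref{eq:loop}: for every $r$ with $\max\{q,\rho(N)\}<r<1$, there is $\kappa$ such that all trajectories satisfy
\begin{equation}\label{eq:ges2}
\dist(x_k,X^\star)+\norm{v_k}\le\kappa r^k\big(\dist(x_0,X^\star)+\norm{v_0}\big),\qquad k\ge0.
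\end{equation}
Moreover, $x_k$ converges to a point of $X^\star$.
\end{theorem}
\textbf{Proof.}~Let $z$ be a point of $X^\star$ nearest to $x_0$, let $s\doteq\norm{x_0-z}+\norm{v_0}$, and let $u_k\doteq T(x_k)\in\dom\bar g$. By~\eqref{eq:T} and~\eqref{eq:error}, $\norm{x_{k+1}-u_k}\le Msr^k$. Since $W(z)=0$, Lemma~\ref{lem:W} applied to the pairs $(x_0,z)$ and $(x_{k+1},u_k)$ gives
\[
W(u_0)\le\gamma s,\qquad W(u_{k+1})\le q\,W(u_k)+\gamma Msr^k .
\]
By~\eqref{eq:scalar}, $W(u_k)\le\kappa_1sr^k$ with $\kappa_1\doteq\gamma+\gamma M/(r-q)$. The first inequality of Lemma~\ref{lem:W} then yields
\[
\norm{u_{k+1}-u_k}\le\norm{T(x_{k+1})-T(u_k)}+\norm{T(u_k)-u_k}\le\kappa_2sr^k,\qquad\kappa_2\doteq2M+\sqrt2\,\kappa_1 .
\]
Hence $u_k$ has a limit $x_\infty$, which lies in $X^\star$ because $W(u_k)\to0$ and $\bar F$ is lower semicontinuous. Summing the geometric series, we obtain
\[
\norm{x_{k+1}-x_\infty}\le\norm{x_{k+1}-u_k}+\norm{u_k-x_\infty}\le\Big(M+\frac{\kappa_2}{1-r}\Big)sr^k .
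\]
Together with $\dist(x_0,X^\star)\le s$ and $\norm{v_k}\le Msr^k$, this proves~\eqref{eq:ges2}.\eop

\section{Numerical examples}\label{sec:NR}
The two examples below can be checked by hand. They delimit Theorem~\ref{th:1} and play no part in the proofs.

\subsection{Quadratic cost function}
Let $m<n$, $d=0$, $g=0$ and $f(x)=\frac a2\norm{x}^2$, where $a\in\{m_f,L_f\}$ is such that $|1-\mu a|=c$. If $Cx_0=0$ and $v_0=0$, then $x_k=(1-\mu a)^kx_0$, so~\eqref{eq:ges} fails for $r<c$. It also fails for $r<\rho(N)$, because $(y_0,v_0)$ is arbitrary in~\eqref{eq:N}. Thus the threshold $\max\{c,\rho(N)\}$ cannot be lowered under the assumptions of Theorem~\ref{th:1}.

\subsection{Equality-constrained Lasso}
Let $n=2$, $f(x)=\frac12\norm{x}^2$, $g(x)=\norm{x}_1$, $C=[1,\ 2]$, $d=-5$ and $\mu=1$. Assumptions~\ref{ass:g}--\ref{ass:f} hold with $m_f=L_f=1$. Here $G\equiv0$, so $T$ is constant and $x^\star=\PC(0)=(1,2)^\top$, with cost $11/2$. However, the feasible point $(3/5,11/5)^\top$ has the smaller cost $27/5$. Since the problem is convex, $x^\star$ is neither optimal nor stationary.

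Consequently, the identification of feasible equilibria with stationary points in~\cite[Corollary~1]{src} needs a further hypothesis. The identity $\PC\circ\prox_{\mu g}=\prox_{\mu\bar g}$ suffices, since it turns $T(x^\star)=x^\star$ into $-\nabla f(x^\star)\in\partial\bar g(x^\star)$. Neither stability theorem is affected: the first does not assert optimality, and the second assumes this identity.

\section{Conclusions}\label{sec:CON}
We have reproved both stability theorems of~\cite{src} under their original hypotheses, by treating the controller state as a vanishing error in a fixed-point iteration. The recursion~\eqref{eq:scalar} is applied to the distance from the fixed point in the strongly convex case, and to the square root of the optimality gap in the P\L{} case. The estimates use the controller only through~\eqref{eq:error}, so they carry over to any other update of $v_k$ that satisfies this bound.

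\end{document}
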